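# Tight Bounds for Sweeping the Risk Parameter in Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk-sensitive criterion of Mihatsch and Neuneier weights positive and negative temporal differences unequally, according to a parameter κ. They propose to sweep κ and collect a series of near-optimal policies. We determine how long this series must be, in the worst case over finite Markov decision problems with rewards in [0, 1]. Throughout, the horizon is $H=1/(1-\gamma)\ge2$, values are scaled to [0, 1], κ ranges over a fixed compact subinterval of (−1, 1), and the tolerance ε is small.

From one initial state, a risk-averse sweep needs $\Theta(1/\varepsilon)$ policies, whatever the horizon. A risk-seeking sweep needs $\Theta(\min\{1/\varepsilon,\ H^{1/4}\sqrt{(\log H)/\varepsilon}\})$ policies, including the logarithm. Near-optimality at all states at once needs $\Theta(\sqrt H/\varepsilon)$ policies for either sign of κ. For either sign, the quarter-power rate is also the largest number of times that the ranking of two fixed policies can reverse with margin ε. This rate is attained by two policies whose reward sequences have the same distribution.

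**Keywords:** reinforcement learning, risk-sensitive control, temporal differences, expectiles, lower bounds

## 1. Introduction

A risk-sensitive learning algorithm requires a risk parameter, and its user rarely knows which value to choose. Mihatsch and Neuneier (2002, Section 6) suggest running their algorithm for a succession of parameters, each run starting from the previous result. The output is a series of policies for different attitudes towards risk. They also suggest reading the sensitivity of these policies to the parameter as a measure of the risk in the problem. We call this procedure a *sweep*.

We ask how short a sweep can be if every parameter in its range is to be served by a nearly optimal policy. Each run contributes one policy. A lower bound on the number of policies therefore limits every sweep, however its parameters are selected and however fast its runs converge.

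Two standard approaches give upper bounds. The first uses only that values are monotone in the parameter, and gives about $1/\varepsilon$ policies. The second uses convexity and gives a rate of $1/\sqrt\varepsilon$. The values here are neither convex nor concave, and their second derivatives can be of order $H$. A correction based on a uniform curvature bound thus leads to $\sqrt{H/\varepsilon}$ at best.

Our approach bounds the curvature of the value by its own slope. Since the slope integrates to at most one, the curvature can be large only rarely. The resulting factor is $\sqrt H\log H$, and a gambler's ruin problem shows that it cannot be reduced. We rely on the dual representation of expectiles (Bellini et al., 2014), on likelihood ratio derivatives (Glynn, 1990), and on the performance difference identity (Kakade & Langford, 2002).

Section 2 recalls the criterion, and Section 3 reviews earlier ways of covering a range of parameters. Section 4 studies the dependence of values on the parameter. Section 5 states the tight bounds, Section 6 gives an adaptive sweep, and Section 7 lists open questions. The proofs are in the appendix.

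For rewards in [0, 1] and a fixed compact range of parameters, our contributions are as follows.

1. We bound the slope and the curvature of values as functions of the risk parameter.
2. We determine the worst-case length of a sweep up to constant factors, jointly in the horizon and the tolerance.
3. We show that risk-averse and risk-seeking sweeps obey different laws.
4. We determine the worst-case number of preference reversals between two policies, and attain its order with identically distributed rewards.

## 2. Risk-sensitive control based on transformed temporal differences

We consider Markov decision problems (MDPs) with finitely many states and actions, transition probabilities $p_{ij}(u)$, rewards $g_{ij}(u)\in[0,1]$, and discount factor $\gamma\in[1/2,1)$. Policies are stationary and deterministic. We write

$$H=\frac1{1-\gamma},\qquad L=\sqrt H\,\log H,\qquad \ell(x)=\frac{e^x}{1+e^x}.$$

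Logarithms are natural, so $L\ge2/3$ and $L\ge\sqrt H/4$.

For $\kappa\in(-1,1)$, the criterion multiplies positive temporal differences by $1-\kappa$ and the others by $1+\kappa$. Only the ratio of the weights matters, so we use the parameter

$$\lambda=\log\frac{1-\kappa}{1+\kappa}.$$

Thus **λ < 0 is risk-averse and λ > 0 is risk-seeking**. We scale the value function $J^\pi_\kappa$ to $V^\pi_\lambda=(1-\gamma)J^\pi_\kappa$. With the action $\pi(i)$ suppressed, it is defined by

$$\sum_j p_{ij}\,e^{\lambda\mathbf 1\{\delta_{ij}>0\}}\,\delta_{ij}=0\quad\forall i,\qquad \delta_{ij}=(1-\gamma)g_{ij}+\gamma V^\pi_\lambda(j)-V^\pi_\lambda(i).\tag{1}$$

We recall three results of Mihatsch and Neuneier (2002).

1. Equation (1) has exactly one solution (their Theorem 1).
2. Some policy attains $V^*_\lambda(i)=\max_\pi V^\pi_\lambda(i)$ at all states at once (their Theorem 4). We call such a policy optimal.
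3. For $\kappa\ge0$, the residual estimate in their Theorem 2 implies $0\le V^\pi_0-V^\pi_\lambda\le 2\kappa H/(1-\kappa)$.

Equation (1) applies an expectile (Newey & Powell, 1987) at every step. Ruszczyński (2010) and Shen et al. (2014) develop the general theory of such nested criteria.

## 3. Covering a range of parameters

Fix a compact interval $I$ of parameters λ, of length $\Lambda>0$. A set of policies is an *ε-cover at state $i_0$* if, for every $\lambda\in I$, it contains a policy with

$$V^\pi_\lambda(i_0)\ge V^*_\lambda(i_0)-\varepsilon.\tag{2}$$

It is a *uniform ε-cover* if, for every $\lambda\in I$, one of its members satisfies (2) at all states at once.

The closest earlier work falls into three groups.

1. *Exponential utilities.* Marthe et al. (2025) compute the optimal policies of a finite horizon MDP across risk parameters. Their upper bound on the number of breakpoints is exponential in the number of states and the horizon. Hau, Petrik, and Ghavamzadeh (2023) use a grid of risk parameters to optimize the entropic value at risk.
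2. *Monotone trade-offs.* Discretizing the range of the objective yields small approximate Pareto sets (Papadimitriou & Yannakakis, 2000). Kim et al. (2025) construct small sets of policies for a one-parameter family of welfare functions. Our upper bound of order $1/\varepsilon$ is an instance of this idea.
3. *Convex trade-offs.* The sandwich algorithm approximates a convex function with $O(1/\sqrt\varepsilon)$ evaluations (Rote, 1992). Section 6 adapts it, with a counting argument in the style of Birman and Solomyak (1967).

These works do not treat criterion (1), and we know of no earlier lower bound on the size of its covers.

## 4. The dependence of values on the risk parameter

We begin with the first derivative.

**Theorem 1** (*slope*). *The values $V^\pi_\lambda(i)$ and $V^*_\lambda(i)$ lie in $[0,1]$. They are nondecreasing in λ and Lipschitz with constant $\sqrt H/4$. On no interval of positive length does a constant below $\sqrt H/(4\sqrt2)$ work for all MDPs.*

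For small κ, this improves the estimate $O(\kappa H)$ of Section 2 to $O(\kappa\sqrt H)$. The square root is familiar from the maximal variation of bounded martingales (Mertens & Zamir, 1977). The following example attains it.

*Example 1.* A walk on the integers starts at 0. It moves up with probability $\ell(-\theta)$ and down otherwise. A step earns 1 if its midpoint is positive and 0 if not. The values of finite truncations of this walk converge uniformly to $W(\lambda-\theta)$, where

$$W(x)=\frac12+\frac{\tanh(x/2)}{2\sqrt{1-\gamma^2+\gamma^2\tanh^2(x/2)}}.\tag{3}$$

The value changes by a constant within a window of width $H^{-1/2}$ around θ. Inside this window, its second derivative reaches order $H$.

The next theorem shows that such large curvature cannot persist.

**Theorem 2** (*curvature*). *Let $F(\lambda)$ be $V^\pi_\lambda(i_0)$ or $V^*_\lambda(i_0)$. Outside a finite set, $F$ is smooth and*

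$$|F''(\lambda)|\le3L\,\bigl(1+F'(\lambda)\bigr).\tag{4}$$

*At positive λ, the derivative $F'$ can only jump upwards. For a fixed policy, the total variation of $F'$ on $I$ is at most $15L(1+\Lambda)$.*

The direction of the jumps explains the asymmetry below. For λ > 0, the optimal value is a maximum of smooth functions. All its kinks point the same way, and (4) limits their total size. For λ < 0 it is a maximum of minima, and kinks of opposite directions can offset each other.

## 5. Tight bounds for the sweep

Let $N_{\rm one}(I,H,\varepsilon)$ be the supremum, over MDPs and initial states, of the size of the smallest ε-cover. Define $N_{\rm all}(I,H,\varepsilon)$ in the same way for uniform covers. Put

$$\Psi(H,\varepsilon)=\min\Bigl\{\frac1\varepsilon,\ \sqrt{\frac L\varepsilon}\Bigr\}=\min\Bigl\{\frac1\varepsilon,\ H^{1/4}\sqrt{\frac{\log H}\varepsilon}\Bigr\}.$$

The symbol ≍ denotes equality up to positive factors that depend only on $I$.

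**Theorem 3** (*length of a sweep*). *There is $\varepsilon_0(I)>0$ such that the following hold for all $H\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

1. *If $I$ contains a risk-averse parameter, then $N_{\rm one}\asymp1/\varepsilon$.*
2. *If $I\subset[0,\infty)$, then $N_{\rm one}\asymp\Psi(H,\varepsilon)$.*
3. *In both cases, $N_{\rm all}\asymp\sqrt H/\varepsilon$.*

The upper bounds do not depend on the numbers of states and actions. The examples for the lower bounds have polynomially many states and actions in $H$ and $1/\varepsilon$.

The example for part 2 is easy to describe. The agent selects a coin and plays a gambler's ruin game with an initial capital of order $L$. Less favorable coins come with a larger sure payment. With this capital, the discounted probability of ruin is of order $1/L$ at the best coin, and it changes by a constant factor when λ moves by $1/L$. Slope and curvature are then of orders 1 and $L$, which matches (4) along the whole interval.

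The rate Ψ also governs the risk-averse case once the policies are fixed. Two policies have *$K$ reversals with margin ε* at $i_0$ if there are $\lambda_0<\dots<\lambda_K$ in $I$ at which $V^\pi_\lambda(i_0)-V^{\pi'}_\lambda(i_0)$ alternates in sign and has absolute value at least ε. Let $N_{\rm rev}(I,H,\varepsilon)$ be the largest such $K$ over all MDPs, states, and pairs of policies.

**Theorem 4** (*preference reversals*). *There is $\varepsilon_0(I)>0$ such that, for all $H\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$N_{\rm rev}\asymp\Psi(H,\varepsilon).$$

*The lower bound holds for an MDP with a single decision between two actions, under which the entire reward sequence has the same distribution.*

We note two consequences.

1. The variation bound $O(\sqrt H\log H)$ of Theorem 2 is sharp. A bound of smaller order would, by the argument in Appendix A.5, contradict Theorem 4.
2. Sensitivity to the parameter need not reflect any difference in the distribution of rewards. The mean, the variance, the worst case, and all expected utilities are indifferent between the two actions. They differ only in whether a coin toss is revealed one step earlier or later. Recursive preferences are known to depend on such timing (Kreps & Porteus, 1978). Theorem 4 shows that timing alone produces the largest possible order of reversals.

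## 6. An adaptive sweep

The rate $\sqrt{L/\varepsilon}$ can be reached without knowing in advance where the policies change. Let $I\subset[0,\infty)$. Suppose that a run at λ returns an optimal policy, its exact value function, and the solution $s_\lambda$ of

$$\sum_jp_{ij}\,e^{\lambda\mathbf 1\{\delta_{ij}>0\}}\bigl(\max\{\delta_{ij},0\}+\gamma s_\lambda(j)-s_\lambda(i)\bigr)=0\quad\forall i\tag{5}$$

for that policy. This is a linear policy evaluation equation whose rewards are the positive parts of the temporal differences. Define

$$G(\lambda)=s_\lambda(i_0)+3L\bigl(V^*_\lambda(i_0)+\lambda\bigr).$$

Start with runs at the endpoints of $I$. Whenever two neighboring parameters $\lambda_1<\lambda_2$ satisfy

$$(\lambda_2-\lambda_1)\bigl(G(\lambda_2)-G(\lambda_1)\bigr)>\varepsilon,\tag{6}$$

add a run at their midpoint.

**Theorem 5** (*adaptive sweep*). *Let $I\subset[0,\infty)$. The procedure stops after at most $2+8\sqrt{\Lambda(1+\Lambda)L/\varepsilon}$ exact runs, and the policies it returns form an ε-cover at $i_0$.*

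By Theorem 3, this number of runs is optimal up to a constant factor when $\varepsilon\le\min\{\varepsilon_0,1/L\}$. No rule for choosing parameters achieves an $O(1/\sqrt\varepsilon)$ guarantee on a risk-averse interval, even for $\gamma=1/2$.

## 7. Conclusion and future work

We determined the worst-case length of a sweep over a compact range of risk parameters, and the worst-case number of preference reversals along it. From a fixed initial state and at a fixed horizon, a risk-averse sweep can need quadratically more policies than a risk-seeking one.

The following questions remain open.

1. What is the sharp dependence on $I$, particularly as $|\kappa|\to1$?
2. How many sampled transitions does a whole sweep need when the runs share data? Theorem 5 counts only exact runs.
3. What are the corresponding rates for other transformations of the temporal differences?

## Appendix

Throughout, $c$, $c_1$, $c_2$ and $C$ denote positive constants that depend at most on $I$. The values of $c$ and $C$ may change between occurrences.

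### A.1. Some preliminary lemmas

Fix a policy π. A *marking* assigns a number $\sigma_{ij}\in\{0,1\}$ to each transition. It defines the kernel

$$q_{ij}=\frac{p_{ij}e^{\lambda\sigma_{ij}}}{\sum_kp_{ik}e^{\lambda\sigma_{ik}}}.$$

Let $E_\lambda$ denote expectation under this kernel, and put

$$f^{\pi,\sigma}_\lambda(i)=(1-\gamma)\,E_\lambda\Bigl(\sum_{t\ge0}\gamma^tg_{i_ti_{t+1}}\Bigm|i_0=i\Bigr)\in[0,1].$$

The marking is *natural at λ* if $\sigma_{ij}=\mathbf 1\{\delta_{ij}>0\}$, with $\delta_{ij}$ as in (1).

**Lemma 1.**

(a) *We have $V^\pi_\lambda=\max_\sigma f^{\pi,\sigma}_\lambda$ for $\lambda\ge0$, and $V^\pi_\lambda=\min_\sigma f^{\pi,\sigma}_\lambda$ for $\lambda\le0$. The natural marking attains the extremum.*

(b) *Finitely many points divide the real line into open intervals on which the natural marking of each policy, and the set of optimal policies, are constant.*

(c) *Replacing every reward $g$ by $1-g$ replaces $V^\pi_\lambda$ by $1-V^\pi_{-\lambda}$.*

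**Proof:** (a) For $\lambda\ge0$ we have $e^{\lambda\sigma}x\le e^{\lambda\mathbf 1\{x>0\}}x$ for all real $x$. So (1) gives $\sum_jq_{ij}\delta_{ij}\le0$, with equality for the natural marking. By telescoping,

$$f^{\pi,\sigma}_\lambda(i_0)-V^\pi_\lambda(i_0)=\sum_t\gamma^tE_\lambda\,\delta_{i_ti_{t+1}},$$

and the claim follows. For $\lambda\le0$ the inequalities are reversed.

(b) The finitely many functions $f^{\pi,\sigma}_\lambda(i)$ are rational in $e^\lambda$. So are their pairwise differences and their temporal differences. Remove the zeros of those that do not vanish identically. On each remaining interval all signs are constant. If σ is natural at one point of such an interval, then $f^{\pi,\sigma}$ solves (1) throughout, so σ stays natural. Comparisons between policies are then constant as well.

(c) Substitution changes the sign of every $\delta_{ij}$, and multiplies the equation for $-\lambda$ by $-e^{\lambda}$. □

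**Lemma 2** (*derivatives*). *Let $f(\lambda)=f^{\pi,\sigma}_\lambda(i_0)$. Then $|f'|\le\sqrt H/4$ everywhere. If σ is natural at λ, then*

$$f'(\lambda)=\sum_t\gamma^tE_\lambda\max\{\delta_{i_ti_{t+1}},0\},\qquad|f''(\lambda)|\le3L\bigl(1+f'(\lambda)\bigr).\tag{7}$$

**Proof:** Let $m(i)=\sum_jq_{ij}\sigma_{ij}$. The derivative in λ of the log-likelihood of the first $t$ transitions is

$$Z_t=\sum_{k<t}\bigl(\sigma_{i_ki_{k+1}}-m(i_k)\bigr).$$

This is a martingale whose increments have conditional range at most 1. Hence $E_\lambda Z_t^2\le t/4$ and $E_\lambda e^{\nu Z_t}\le e^{t\nu^2/8}$ for all real ν (Hoeffding, 1963). The series below may be differentiated twice term by term, because the derivatives of their terms are locally uniformly $O((t+1)^2\gamma^t)$.

By the Cauchy–Schwarz and Jensen inequalities,

$$|f'|=(1-\gamma)\Bigl|\sum_t\gamma^tE_\lambda\bigl[(g_{i_ti_{t+1}}-\tfrac12)Z_{t+1}\bigr]\Bigr|\le\frac{1-\gamma}4\sum_t\gamma^t\sqrt{t+1}\le\frac{\sqrt H}4.$$

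Now let σ be natural at λ, and keep $q$, $m$ and δ fixed at their values for this λ. Put $d(i)=\sum_jq_{ij}\max\{\delta_{ij},0\}\in[0,1]$. The kernel at $\lambda+h$ is

$$q_{ij}\,\frac{1+(e^h-1)\sigma_{ij}}{1+(e^h-1)m(i)}.$$

Telescoping and $\sum_jq_{ij}\delta_{ij}=0$ give

$$f(\lambda+h)-f(\lambda)=\sum_t\gamma^tE_{\lambda+h}\Bigl[\frac{(e^h-1)\,d(i_t)}{1+(e^h-1)m(i_t)}\Bigr].$$

Differentiating at $h=0$, we obtain

$$f'=\sum_t\gamma^tE_\lambda d(i_t),\qquad f''=\sum_t\gamma^tE_\lambda\bigl[(2Z_t+1-2m(i_t))\,d(i_t)\bigr].$$

Since $0\le d\le1$, for every $y>0$,

$$|f''|\le(2y+1)f'+2\sum_t\gamma^tE_\lambda\max\{|Z_t|-y,0\}.$$

Take $y=3L/4$ and $\nu=2/\sqrt H$, so that $e^{-\nu y}=H^{-3/2}$. We have $\max\{x,0\}\le e^{\nu x}/(e\nu)$ and $\gamma\le e^{-1/H}$. The last term is therefore at most

$$\frac{4e^{-\nu y}}{e\nu}\sum_te^{-t/(2H)}\le\frac{2(2H+1)}{eH}<2.$$

Thus $|f''|\le(3L/2+1)f'+2\le3L(1+f')$. □

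We now collect the building blocks of our examples. A *process* is an MDP with one action per state and a designated initial state, whose value we call the value of the process. Transitions earn 0 unless stated otherwise, and repeated uses of a process are disjoint copies. The following facts are immediate from (1).

1. A *sink* $y$ is an absorbing state with reward $y$. Its value is $y$.
2. For $\alpha\ge0$, the process $\alpha X+\beta$ arises from $X$ by replacing every reward $g$ by $\alpha g+\beta$. Its value changes by the same affine map.
3. A *delay*, that is, one deterministic step before $X$, multiplies the value by γ. So does a *choice state* whose actions lead to different processes.
4. A *fair coin* between processes of values $x$ and $y$ has value

$$\gamma\Bigl(\frac{x+y}2-\frac\kappa2|x-y|\Bigr).\tag{8}$$

**Lemma 3** (*ordered coins*). *Suppose that each nondeterministic state of a process has two transitions, "up" with probability $\ell(-\theta)$ and "down". Let $f$ be the scaled risk-neutral value function when the up probability is changed to $q=\ell(\lambda-\theta)$. If $(1-\gamma)g_{ij}+\gamma f(j)$ is always at least as large for up as for down, then $V_\lambda=f$.*

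**Proof:** The temporal differences of $f$ satisfy $q\delta_{\rm up}+(1-q)\delta_{\rm down}=0$ and $\delta_{\rm up}\ge\delta_{\rm down}$. Hence $\delta_{\rm up}\ge0\ge\delta_{\rm down}$, and this equation is a positive multiple of (1). □

A *walk tuned to θ* moves on the integers with up probability $\ell(-\theta)$. The reward of a step is a nondecreasing function of its midpoint. The walk is stopped by a sink 0 below its start and a sink 1 above it. Coupling two walks with the same steps verifies the hypothesis of Lemma 3. A sink at distance $M$ changes the risk-neutral value of the unstopped walk by at most $\gamma^M$. We may therefore compute with unbounded walks and then truncate them, with an arbitrarily small error that is uniform in λ.

Let the up probability be $q=\ell(x)$, and let τ be the time needed to descend one level. Then $\rho(x)=E\gamma^\tau$ is the smaller root of $\rho=\gamma(1-q)+\gamma q\rho^2$ (Feller, 1968, Chapter XIV). With $R=\sqrt{1-4\gamma^2q(1-q)}$, this gives

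$$\gamma q\rho(x)=\gamma(1-q)\rho(-x)=\frac{1-R}2,\tag{9}$$

$$\rho(x)=e^{-\psi(x)},\qquad\psi(x)=\frac x2+\operatorname{arcosh}\frac{\cosh(x/2)}\gamma>0.\tag{10}$$

The next lemma is the core of both quarter-power lower bounds.

**Lemma 4** (*specialized processes*). *Let $\theta_0,\dots,\theta_K$ lie in an interval of length at most 1, at mutual distances at least $h>0$. There are processes with values $v_0(\lambda),\dots,v_K(\lambda)$ such that*

$$v_k(\theta_k)-v_j(\theta_k)\ge c\min\{Lh^2,h\}\qquad\text{for all }j\ne k,$$

*where $c$ is an absolute constant.*

**Proof:** We first find, for each θ, a process of value $1-P(\lambda-\theta)$, up to truncation error. The function $P$ will satisfy $\alpha:=-P'(0)\in[0,1/4]$ and

$$\Delta(x):=P(x)-P(0)+\alpha x\ge c\min\{Lx^2,|x|\}\qquad(|x|\le1).\tag{11}$$

*Large $H$.* All limits in this part are for $H\to\infty$. Put $a=\psi(0)=\operatorname{arcosh}(1/\gamma)\sim\sqrt{2/H}$. Let $b$ be the least integer with $b\ge1/a$ and $be^{-ab}\le1/2$. Minimality gives $be^{-ab}\to1/2$. Taking logarithms, we find

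$$ab\sim\log(1/a),\qquad b\sim\frac L{2\sqrt2}.$$

Take a walk tuned to θ that starts at level $b$, earns 1 per step, and has a sink 0 at level 0. Its value is $1-P(\lambda-\theta)$ with $P=e^{-b\psi}$. Writing $w=\sinh(x/2)$ and $\eta=\sqrt{1-\gamma^2}\sim a$, we have

$$\psi'(x)=\frac12+\frac w{2\sqrt{w^2+\eta^2}}\in(0,1),\qquad0<\psi''(x)\le\frac{\cosh(x/2)}{4\eta}.$$

In particular, $P$ is decreasing and $P(0)\le1/(2b)=o(a)$. Also, $\alpha=be^{-ab}/2$ is at most $1/4$ and tends to $1/4$.

For $y>0$, equation (10) is equivalent to $\cosh\psi(-y)+\tanh(y/2)\sinh\psi(-y)=\cosh a$. Therefore

$$\psi(-y)\le\frac{\cosh a-1}{\tanh(y/2)}.\tag{12}$$

We verify (11) on four ranges, for all sufficiently large $H$.

1. Let $|x|\le3a$. Then $\psi'\ge\frac12-\frac3{2\sqrt{13}}-o(1)\ge\frac1{20}$ and $\psi''\le1/a=o(b)$. Hence
$$\Delta''=(b^2\psi'^2-b\psi'')P\ge b^2P/800.$$
So Δ is convex on this range, with $\Delta(0)=\Delta'(0)=0$. For $|x|\le1/b$ we have $P\ge P(0)/e\ge c/b$, which gives $\Delta(x)\ge cbx^2$. Convexity then gives $\Delta(x)\ge c|x|$ for $1/b\le|x|\le3a$.
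2. Let $x\ge3a$. Then $\Delta(x)\ge\alpha x-P(0)\ge x/8$.
3. Let $-\sqrt a\le x\le-3a$. By (12), $\psi(-3a)\le(1+o(1))a/3$, so $P(x)\ge P(-3a)\ge a^{2/5}$. Thus $\Delta(x)\ge a^{2/5}-a-\sqrt a/4\ge\sqrt a\ge|x|$.
4. Let $-1\le x\le-\sqrt a$. By (12), $b\psi(-\sqrt a)=O(ba^{3/2})\to0$, so $P(x)\ge1/2$. Thus $\Delta(x)\ge1/2-P(0)-1/4\ge|x|/8$.

This proves (11) for all $H$ above an absolute constant $H_0$.

*Bounded $H$.* For $H\le H_0$, use one step that leads to the sink 1 with probability $\ell(2-\theta)$ and to the sink 0 otherwise. Then $P(x)=1-\gamma\ell(x+2)$ and $0\le\alpha\le1/4$. Since $\ell''\le-c$ on $[1,3]$ and $L$ is bounded, (11) holds again.

*The processes.* Let $\theta_-=\min_k\theta_k$. Take the process for $\theta_k$ and replace each reward $g$ by $(g+\alpha(\theta_k-\theta_-))/2\in[0,1]$. Its value becomes

$$\tfrac12\bigl(1-P(0)+\alpha(\lambda-\theta_-)\bigr)-\tfrac12\Delta(\lambda-\theta_k).$$

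The first term does not depend on $k$. The lemma follows from $\Delta(0)=0$ and (11), after truncating with an error that is a small multiple of $\min\{Lh^2,h\}$. □

### A.2. Proof of Theorems 1 and 2 (slope and curvature)

By Lemmas 1(a) and 2, each $V^\pi_\lambda(i)$ lies in $[0,1]$ and is Lipschitz with constant $\sqrt H/4$. The same then holds for the maximum over π.

On each interval of Lemma 1(b), $F$ coincides with a single function $f^{\pi,\sigma}$ whose marking is natural. Lemma 2 gives $F'\ge0$ and (4) there. For λ > 0, $F$ is a maximum of finitely many smooth functions, so $F'$ can only jump upwards. Consequently,

$$F'+3L(F+\lambda)\quad\text{is nondecreasing on }(0,\infty).\tag{13}$$

On the positive part of $I$, the derivative $F'$ is thus a difference of two nondecreasing functions. Its variation there is at most $\sqrt H/4+6L(1+\Lambda)\le7L(1+\Lambda)$. For a fixed policy, Lemma 1(c) gives the same bound on the negative part. A jump at 0 contributes at most $\sqrt H/4\le L$. This proves Theorem 2.

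It remains to check Example 1. Conditioning on the first step and the first return to 0, and using (9), we get

$$W=q\bigl(1-\gamma\rho(x)(1-W)\bigr)+(1-q)\gamma\rho(-x)W=q+(1-R)\bigl(W-\tfrac12\bigr).$$

Since $2q-1=\tanh(x/2)$, this is (3). In particular,

$$W'(0)=\frac1{4\sqrt{1-\gamma^2}}\ge\frac{\sqrt H}{4\sqrt2}.$$

A Lipschitz bound for all truncations passes to their limit, and θ is arbitrary. This completes the proof of Theorem 1. □

### A.3. Proof of Theorem 5 (adaptive sweep)

Write $F(\lambda)=V^*_\lambda(i_0)$. By (5) and (7), $s_\lambda(i_0)$ is the derivative at λ of $f^{\pi,\sigma}(i_0)$, where π is the returned policy and σ is its natural marking. On $[0,\infty)$ this function lies below $F$, and it touches $F$ at λ. Hence $F'(\lambda-)\le s_\lambda(i_0)\le F'(\lambda+)$, where the first inequality is omitted at $\lambda=0$. By (13), $G$ is nondecreasing. Its total increase Γ on $I$ satisfies

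$$\Gamma\le\sqrt H/4+3L(1+\Lambda)\le4L(1+\Lambda).$$

At bisection depth $n$, the intervals have length $\Lambda2^{-n}$. At most $\min\{2^n,2^{-n}\Lambda\Gamma/\varepsilon\}$ of them satisfy (6). Summing over $n$ gives at most $4\sqrt{\Lambda\Gamma/\varepsilon}$ bisections, which proves the bound on the number of runs.

Let $[\lambda_1,\lambda_2]$ be a final interval and π the policy returned at $\lambda_1$. Put $F_\pi(\lambda)=V^\pi_\lambda(i_0)$ and $D=F-F_\pi\ge0$, so that $D(\lambda_1)=0$. The touching argument also gives $F_\pi'(\lambda_1+)\ge s_{\lambda_1}(i_0)$. Applying (13) to $F_\pi$, we obtain $F_\pi'+3L(F_\pi+\lambda)\ge G(\lambda_1)$ to the right of $\lambda_1$. At all but finitely many points of the interval, therefore,

$$D'\le D'+3LD\le G(\lambda_2)-G(\lambda_1).$$

Since (6) fails, integration gives $D\le\varepsilon$. □

### A.4. Proof of Theorem 3 (length of a sweep)

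*Upper bounds.* For each integer $k\ge0$, let $\lambda_k$ be the least $\lambda\in I$ with $V^*_\lambda(i_0)\ge k\varepsilon$, if there is one. Take a policy that is optimal at $\lambda_k$. By monotonicity, it satisfies (2) whenever $k\varepsilon\le V^*_\lambda(i_0)<(k+1)\varepsilon$. Hence $N_{\rm one}\le1+1/\varepsilon$ for every $I$. Theorem 5 supplies the other bound in part 2.

By Theorem 1, a policy that is optimal at λ satisfies (2) at all states on $[\lambda,\lambda+4\varepsilon/\sqrt H]$. Hence $N_{\rm all}\le1+\Lambda\sqrt H/(4\varepsilon)$.

For the lower bounds we may replace $I$ by a subinterval.

*Lower bound in part 1.* Assume that κ ranges over $[\kappa_-,\kappa_+]\subset(0,1)$. Let $X$ be a fair coin between the sinks 0 and 1. Its value is $x(\kappa)=\gamma(1-\kappa)/2$. Take a grid of points $\kappa_k$ with spacing $65\varepsilon/\kappa_-$, and put $y_k=x(\kappa_k)$.

At the initial choice state, action $k$ leads to a fair coin between $X/2+(1-y_k)/4$ and the sink $(1+y_k)/4$. By (8), this action has value

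$$\frac{\gamma^2(1+x(\kappa))}4-\frac{\gamma^3\kappa}8\,|\kappa-\kappa_k|.$$

At $\kappa_k$ it beats every other action by more than ε. A cover must therefore use all actions, and there are at least $c/\varepsilon$ of them.

*Lower bound in part 2.* Assume $\Lambda\le1$. Apply Lemma 4 to a grid with spacing $h=C\max\{\sqrt{\varepsilon/L},\varepsilon\}$, where $C\ge1$, and let the initial state choose among the resulting processes. We have $\min\{Lh^2,h\}\ge C\varepsilon$. For $C$ large enough, each action beats all others by more than ε at its own grid point. A cover needs at least $\Lambda/h=\Lambda\Psi(H,\varepsilon)/C$ policies.

*Lower bound in part 3.* Let $\varepsilon\le1/32$. By (3), $W(x)-1/2$ has the sign of $x$, and

$$|W(x)-\tfrac12|\ge\tfrac18\min\{1,\sqrt H|x|\}.$$

Take a grid of points $\theta_k$ with spacing $64\varepsilon/\sqrt H$. For each $k$, create a choice state with two actions. One leads to the sink $1/2$. The other leads to the walk of Example 1, tuned to $\theta_k$ and truncated with error at most ε.

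If λ is the midpoint of two neighboring grid points, the two actions differ in value by at least $3\gamma\varepsilon>\varepsilon$ at every choice state. A policy that satisfies (2) at all states must then choose the walk exactly when $\theta_k<\lambda$. Different midpoints need different policies. For small $\varepsilon_0$, there are at least $c\sqrt H/\varepsilon$ midpoints. □

### A.5. Proof of Theorem 4 (preference reversals)

*Upper bound.* Let $D$ be the difference of the two values, and suppose that it has $K$ reversals with margin ε. By Theorem 1, the variation of $D$ is at most 2. Hence $K\le1/\varepsilon$.

Let $h_k=\lambda_k-\lambda_{k-1}$. The $k$-th gap contains a point where $|D'|\ge2\varepsilon/h_k$, and these points can be chosen so that the signs of $D'$ alternate. For $K\ge2$, Theorem 2 gives

$$30L(1+\Lambda)\ge\sum_{k=1}^K\frac{2\varepsilon}{h_k}\ge\frac{2\varepsilon K^2}\Lambda.$$

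Thus $K\le C\sqrt{L/\varepsilon}$.

*Lower bound.* By passing to a subinterval and using Lemma 1(c), we may assume $I\subset(0,\infty)$ and $\Lambda\le1$.

**Step 1: coarse reversals.** We claim that for each real $N\in[1,2L]$ there are processes $X$ and $Y$ whose values have at least $c_1N$ reversals with margin $c_1/N$.

Choose $m\ge0$ with $N\le2^m<2N$. Apply Lemma 4 to $2^{m+1}$ equally spaced points that include the endpoints of $I$. Their spacing is at least $\Lambda/(4N)\ge\Lambda/(8L)$. At its own point, each process therefore beats all others by at least $c/N$.

We select the best process by chance alone. A *match* between two processes of values $x$ and $y$ tosses $n$ fair coins, where $n$ is odd. It enters the first process if heads are in the majority, and the second otherwise. For fixed λ, apply Lemma 3 with the two processes replaced by sinks of the same values, and with "up" pointing to the better one. The match has value

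$$\gamma^n\bigl(\max\{x,y\}-\beta|x-y|\bigr),\qquad0\le\beta\le e^{-2n(\ell(\lambda)-1/2)^2},$$

where the bound is Hoeffding's inequality. Choose $n\le C\log H$ so that $\beta\le H^{-2}$ on $I$.

Let $X$ be a binary tournament of $m$ rounds among the even-numbered processes, and let $Y$ be the same for the odd-numbered ones. By induction, the value of each tournament, divided by $\gamma^{mn}$, is within $mH^{-2}$ of the best value in its group. We have $m=O(\log H)$. For $H$ above a constant $H_1(I)$, it follows that $\gamma^{mn}\ge\gamma^H\ge1/4$, and that $mH^{-2}$ is less than half the margin $c/N$. The claim follows for these $H$.

For $H\le H_1$, the number $N$ is bounded, so one reversal with constant margin suffices. Let $X$ be a fair coin between the sinks 0 and 1. Let $Y$ be the sink whose value equals that of $X$ at the midpoint of $I$.

**Step 2: multiplying the reversals and equalizing the distributions.** Let $x(\lambda)$ and $y(\lambda)$ be the values from Step 1, and put $\mu=c_1/N\le1$. For an odd integer $r$, let $h=2\mu/r$ and $z_k=-\mu+kh$ for $0\le k\le r$. Define

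$$\Phi(z)=\sum_{k=0}^{r-1}(-1)^k\bigl(|z-z_k|-|z-z_{k+1}|\bigr).\tag{14}$$

The $k$-th bracket equals $-h$ for $z\le z_k$ and $h$ for $z\ge z_{k+1}$. Since $r$ is odd, $\Phi(z_k)=(-1)^{k+1}h$. During each of its reversals, the continuous function $x-y$ passes through all the points $z_k$. Hence $\Phi(x-y)$ has at least $c_1Nr$ reversals with margin $h$.

To realize Φ, put $\tilde X=(X+1)/3$ and $\tilde Y_z=(Y+1+z)/3$ for $z\in[-1,1]$. Their rewards lie in $[0,1]$. We form two pairs of processes.

- The *early pair* consists of a delayed $\tilde X$ and a delayed $\tilde Y_z$.
- The *late pair* consists of two copies of a fair coin between $\tilde X$ and $\tilde Y_z$.

A uniformly chosen member of either pair produces the same distribution of reward sequences. By (8), the sum of the values in the early pair minus the sum in the late pair is $\gamma\kappa|x-y-z|/3$.

Formula (14) has $2r$ signed absolute values. For each positive term, put the corresponding early pair on a first list and the late pair on a second list. For each negative term, do the opposite. Then halve all rewards. Each list now contains $4r$ processes with values in $[0,1/2]$, and the average values of the lists differ by $\gamma\kappa\,\Phi(x-y)/(24r)$.

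Fix $\omega\in(0,1)$ with $(1-\omega)e^\lambda\ge\omega$ on $I$. For each list, create a state that leads to the sink 1 with probability $1-\omega$, and otherwise to a uniformly chosen member of the list. If the list has average value $\bar v$, this state has value

$$\gamma\,\frac{(1-\omega)e^\lambda+\omega\bar v}{(1-\omega)e^\lambda+\omega}.$$

Indeed, the fraction lies in $[1/2,1)$. Only the transition to the sink has a positive temporal difference, so (1) holds.

Let the initial state choose between these two states. Both actions produce the same distribution of reward sequences. Their values differ by

$$\frac{\gamma^3\omega\kappa}{24r\,((1-\omega)e^\lambda+\omega)}\;\Phi\bigl(x(\lambda)-y(\lambda)\bigr).$$

On $I$, the parameter κ has constant sign and is bounded away from zero. The two policies therefore have at least $c_1Nr$ reversals with margin $c_2/(Nr^2)$.

**Step 3: choice of parameters.** For $\varepsilon\le c_2$, let $N=\min\{2L,c_2/\varepsilon\}\ge1$. Let $r$ be the largest odd integer not exceeding $\sqrt{c_2/(N\varepsilon)}$. This bound is at least 1, so $r$ exists and is at least one third of it. The margin is then at least ε, and the number of reversals is at least

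$$\frac{c_1}3\sqrt{\frac{c_2N}\varepsilon}\ge c\,\Psi(H,\varepsilon).\qquad\square$$
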